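# Spencer–Komlós Bounds on the Orthogonal Group and Incoherence in Low-Rank Matrix Reconstruction

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study how closely an orthogonal matrix can match prescribed linear measurements. For arbitrary real $k\times k$ matrices $A_1,\dots,A_m$, let $\sigma^2$ be the larger of the spectral norms of $\sum_l A_lA_l^T$ and $\sum_l A_l^TA_l$. We prove that some orthogonal $Q$ satisfies $|\operatorname{tr}(A_l^TQ)|\le C\sigma/k$ for all $l$, with $C$ an absolute constant. Every matrix of spectral norm at most $1-\eta$ can be rounded to an orthogonal matrix with the same measurement error, with $C$ depending on $\eta$. For $m$ measurement matrices of spectral norm at most one and $k\le m\le e^{k^2}$, the best possible bound has order $\sqrt{\log(1+m/k^2)}$. If the $A_l$ are orthonormal and $\sigma^2\le ck$ for a small absolute constant $c$, the error can be made zero for every target of spectral norm at most $c$. This follows from a criterion for a general convex set to contain an orthogonal matrix. The consequences include joint incoherence bounds in any operator basis, an error threshold under bounded noise, and a conjecture of Tang and Nehorai for ranks up to a fixed fraction of the dimension. The proofs establish existence and do not give an efficient algorithm.**

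***Index Terms*—Constrained Cramér–Rao bound, discrepancy, incoherence, Komlós problem, low-rank matrix reconstruction, matrix completion, orthogonal group.**

## I. Introduction

Many guarantees for recovering a low-rank matrix $X\in\mathbb R^{n\times p}$ from linear measurements

$$\boldsymbol y=\mathcal A(X)+\boldsymbol w,\qquad \mathcal A(X)_l=\langle A_l,X\rangle=\operatorname{tr}(A_l^TX),\quad l=1,\dots,m, \tag{1}$$

rest on incoherence conditions. If $X=U_0\Lambda_0V_0^T$ is the singular value decomposition, these conditions ask that the singular vectors, or the sign matrix $U_0V_0^T$, have small coefficients in the measurement basis [2], [3]. In their analysis of the constrained Cramér–Rao bound (CRB), Tang and Nehorai [1] also needed small entries in the orthogonal completions $[U_0\ U_1]$ and $[V_0\ V_1]$. They conjectured that such completions exist whenever $U_0$ and $V_0$ have small entries and the rank is not too large.

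Once the subspaces are fixed, the only freedom left in these problems is an orthogonal matrix $Q$, and every quantity to be controlled is linear in $Q$. The underlying question is therefore how small $\mathcal A(Q)$ can be made for a given operator $\mathcal A$.

In this paper, we answer this question in terms of the matrix variance parameter

$$\sigma=\max\Big\{\Big\|\sum_l A_lA_l^T\Big\|,\ \Big\|\sum_l A_l^TA_l\Big\|\Big\}^{1/2}, \tag{2}$$

where $\|\cdot\|$ is the spectral norm. For every operator on $k\times k$ matrices, we show that some orthogonal $Q$ satisfies

$$\|\mathcal A(Q)\|_\infty\le C\sigma/k. \tag{3}$$

There is no logarithmic factor in $m$ or $k$. For example, every orthonormal basis of $\mathbb R^{k\times k}$ admits an orthogonal matrix whose $k^2$ coefficients are all $O(k^{-1/2})$, the smallest order that Parseval's identity allows. Theorem 1 is more general: it assigns a separate tolerance to each measurement and applies to any target of norm at most $1-\eta$.

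We then turn to exact solutions. Theorem 2 shows that a closed convex set contains an orthogonal matrix as soon as a suitably scaled Gaussian matrix is close to it on average. As a result, the null space of $\mathcal A$ contains an orthogonal matrix whenever the $A_l$ are orthonormal and $\sigma^2\le ck$. This allows a number of equations proportional to $k^2$.

We review the closest earlier work. A Haar-distributed $Q$ gives the bound $C\max_l\|A_l\|_{\mathrm F}\sqrt{\log(2m)/k}$, and we know of no better published bound for general operators. For $m$ contractions this is $C\sqrt{\log(2m)}$, whereas we obtain $C\sqrt{\log(1+m/k^2)}$. Orthogonal matrices that are flat in the standard basis are constructed in [9]. Uniformly bounded orthonormal bases of homogeneous polynomials were found by Bourgain in two and three variables [10], and recently in any number of variables [11], [12]. In those problems each constraint involves a single column of $Q$, while here each constraint may couple all its entries. Exact solvability is known for two arbitrary equations and for equations on the strictly upper triangular entries, through the convexity of the corresponding images of the rotation group [13].

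The analogous question for sign vectors is the subject of discrepancy theory. Spencer [4] and Gluskin [5] removed the logarithm incurred by random signs, and our hypothesis (9) is a matrix relative of the partial coloring condition of Lovett and Meka [6]. For diagonal $A_l$ and diagonal $Q$, asking for the bound $C\sigma$ is the Komlós problem; see, e.g., [7], [8]. We neither use nor obtain a result about signs.

The main difficulty is that a partial coloring argument brings only some singular values to one, and few free directions remain for the others. We instead keep the matrix a multiple of an orthogonal matrix and increase its scale, so that $k(k-1)/2$ directions are always available. The constraints are enforced by barrier weights, a device used for signs in [14]. A new potential function prevents the constraints from blocking the rotations of any single vector. The exact results use a separate argument, which combines Ekeland's variational principle [15] with a Gaussian width estimate in the spirit of Gordon [16].

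The paper is organized as follows. Section II fixes notation and presents two lemmas on the tangent space of the orthogonal group. Section III proves the general bound and its tightness. Section IV treats exact solutions. Section V gives the implications for low-rank matrix reconstruction, and Section VI concludes.

## II. Model Assumptions and Covariance Bounds on the Tangent Space

All matrices are real. We write $\|\cdot\|$ for the spectral or Euclidean norm, $\|\cdot\|_{\mathrm F}$ for the Frobenius norm, and $\|\cdot\|_*$ for the nuclear norm. The letters $C$ and $c$ denote positive absolute constants, and $C_\eta$ depends only on $\eta$.

Until Section V, the $A_l$ are $k\times k$, and zero matrices are discarded. We put $\theta_l=\|A_l\|_{\mathrm F}^2/k$. This is the variance of $\langle A_l,Q\rangle$ when $Q$ is Haar distributed on the orthogonal group $O(k)$.

Let $\mathcal S$ be the Euclidean space of skew-symmetric $k\times k$ matrices, and let $\operatorname{sk}(Y)=(Y-Y^T)/2$. For a unit vector $u$, let $P_u$ be the orthogonal projection of $\mathcal S$ onto $\{uv^T-vu^T: v\in\mathbb R^k\}$. It has rank $k-1$, and

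$$\|P_uS\|_{\mathrm F}^2=2\|Su\|^2. \tag{4}$$

Given $F_1,\dots,F_m\in\mathcal S$, define two operators on $\mathcal S$ by

$$JS=\sum_l\langle F_l,S\rangle F_l,\qquad \Gamma=(I+J)^{-1}. \tag{5}$$

Here $J$ is the Fisher information for observing the numbers $\langle F_l,S\rangle$ in unit Gaussian noise. Thus $\Gamma$ is a tangent-space CRB of the kind used in [1], with a standard Gaussian prior added. We will use it as the covariance of a random perturbation. The following lemma is proved in Appendix A.

*Lemma 1:* Let $S\sim\mathcal N(0,\Gamma)$ and $\zeta_l=\langle F_l,S\rangle$. Then $\operatorname{Cov}(\zeta)\preceq I_m$ and $\mathbb E\zeta_l^2\le\|F_l\|_{\mathrm F}^2$. Moreover, for every unit vector $u$,

$$\operatorname{tr}\big(P_u(I-\Gamma)\big)\le\sum_l\min\{1,\,2\|F_lu\|^2\}. \tag{6}$$

The next lemma, proved in Appendix B, turns a second-order optimality condition into a bound on the Lagrange multiplier $M$.

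*Lemma 2:* Let $\chi\ge1$, $\tau=1/(4\chi)$, $\varepsilon=\tau^4/16$, and $k\ge2/\tau^2$. Suppose that $\operatorname{tr}(P_u(I-\Gamma))\le\varepsilon k$ for all unit vectors $u$. Let $M$ be a symmetric matrix and $\mathcal H$ a positive semidefinite quadratic form on $\mathcal S$ such that

$$\operatorname{tr}(MS^TS)\le\mathcal H(S)\quad\text{for all }S\in\mathcal S. \tag{7}$$

Then every positive definite $N$ with condition number at most $\chi$ satisfies

$$\langle M,N\rangle\le\frac{16\chi\|N\|}{k}\,\mathbb E\,\mathcal H(S),\qquad S\sim\mathcal N(0,\Gamma). \tag{8}$$

## III. The Spencer–Komlós Bound for Any Sensing Operator

### A. The Main Bound

*Theorem 1:* Let $b_1,\dots,b_m>0$ and $\gamma_l=b_l^{-2}\exp(-b_l^2/\theta_l)$. Suppose that

$$\sum_l\gamma_lA_lA_l^T\preceq k^2I,\qquad \sum_l\gamma_lA_l^TA_l\preceq k^2I. \tag{9}$$

Then for every $\eta\in(0,1]$ and every $X$ with $\|X\|\le1-\eta$, there is $Q\in O(k)$ such that

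$$|\langle A_l,Q-X\rangle|\le C_\eta b_l,\qquad l=1,\dots,m. \tag{10}$$

For $X=0$ we take $\eta=1$, and the constant is absolute. Three choices of the tolerances give the following.

*Corollary 1:* Let $\|X\|\le1-\eta$. In each case below, there is $Q\in O(k)$ for which the stated bound holds for all $l$.

1) For any operator,
$$|\langle A_l,Q-X\rangle|\le C_\eta\,\sigma/k. \tag{11}$$

2) If $\|A_l\|\le1$ for all $l$,
$$|\langle A_l,Q-X\rangle|\le C_\eta\sqrt{\log(1+m/k^2)}. \tag{12}$$

3) If $\|\mathcal A(Y)\|\le\|Y\|_{\mathrm F}$ for all $Y$, then with $\beta_l=\|A_l\|_{\mathrm F}^2$,
$$|\langle A_l,Q-X\rangle|\le C_\eta\sqrt{\beta_l\log(e/\beta_l)/k}\le C_\eta/\sqrt k. \tag{13}$$

*Proof:* For 1), take $b_l=\sigma/k$. For 2), take $b_l^2=y=\log(1+m/k^2)$. Since $\theta_l\le1$, we have $\gamma_l\le1/(ye^y)\le1/(e^y-1)=k^2/m$.

In case 3), $\beta_l\le1$, and $\sum_l\|A_l^Tu\|^2=\sum_j\|\mathcal A(ue_j^T)\|^2\le k$ for unit $u$. The same holds with $A_l$ in place of $A_l^T$, so $\sigma^2\le k$. The choice $b_l^2=\beta_l\log(e/\beta_l)/k$ gives $\gamma_l\le k$. ∎

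### B. The Potential Function

Our potential is an average over directions. The following lemma, proved in Appendix C, shows that it also controls the worst direction.

*Lemma 3:* Let $q_1,\dots,q_m$ be positive semidefinite quadratic forms on $\mathbb R^{2k}$, and put $L(z)=\sum_l\log(1+q_l(z))$. Let $\Psi=\log\mathbb E e^{L(z)}$, where $z$ is uniform in the ball of radius $\rho>2$. Then

$$\max_{\|z\|\le2}L(z)\le2\Psi+\frac{8k}{\rho-2},\qquad \max_{\|z\|\le\rho}L(z)\le\rho^2\max_{\|z\|\le2}L(z). \tag{14}$$

We first prove the theorem for two classes of targets.

*Proposition 1:* Assume (9), and let $0<\eta\le1/2$. If $X=0$, or if all singular values of $X$ lie in $[\eta,1-\eta]$, then (10) holds for some $Q\in O(k)$.

*Proof:*

*1) Normalization.* Dividing $A_l$ by $b_l$, we assume $b_l=1$. Put $\alpha_l=1/\theta_l$, so that $\gamma_l=e^{-\alpha_l}$. Let $\chi=\eta^{-3}$, and take $\tau,\varepsilon$ from Lemma 2.

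The trace of (9) gives $\theta_le^{-1/\theta_l}\le k^2$, hence $\theta_l\le ek^2$. Whenever $\|X\|\le1$, every $Q\in O(k)$ therefore satisfies $|\langle A_l,Q-X\rangle|\le2k\sqrt{\theta_l}\le4k^2$. So we may assume $k\ge2/\tau^2$. We append the matrices $-A_l$ to the list, which doubles the right-hand sides of (9).

*2) The path.* For $0\le t\le1$, let $D_t=((1-t)X^TX+tI)^{1/2}$. For $t>0$ we have $\dot D_t=N_tD_t$, where $N_t=\frac12(I-X^TX)D_t^{-2}$.

If $X=0$, then $N_t=I/(2t)$ and $\|D_t\|^2=t$. Otherwise, the spectrum of $N_t$ lies in $[\eta/2,\eta^{-2}/2]$ and $\|D_t\|\le1$. In both cases $N_t$ has condition number at most $\chi$, and

$$\|N_t\|\,\|D_t\|^2\le\chi/2. \tag{15}$$

*3) The potential.* Set $\rho=2+32/\varepsilon$ and $\kappa=\varepsilon/(64\rho^2)$. Let $R$ be a large number, to be chosen in terms of $\eta$ only. For $Q\in O(k)$, define

$$x_l=\langle A_l,QD_t-X\rangle,\qquad s_l=1-x_l/R,\qquad f_l=-2\log s_l+\alpha_l(3-4s_l-t). \tag{16}$$

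With $\omega_l=e^{f_l}$ and $z=(z_1,z_2)\in\mathbb R^k\times\mathbb R^k$, put

$$q_l(z)=\frac{\kappa\omega_l}{k}\big(\|A_l^Tz_1\|^2+\|A_lz_2\|^2\big). \tag{17}$$

If all $s_l>0$, let $\Psi(t,Q)$ be the quantity in Lemma 3 for these forms. Otherwise let $\Psi=\infty$. Since $\Psi\ge\log(1+\mathbb E q_l(z))\to\infty$ as $s_l\downarrow0$, the function $\Psi$ is continuous with values in $[0,\infty]$. Because both signs are in the list, $\Psi<\infty$ implies $|x_l|<R$ and $0<s_l<2$.

Write $X=Q_0D_0$ with $Q_0\in O(k)$. At $(0,Q_0)$ we have $\omega_l=\gamma_l$, so (9) gives

$$\Psi(0,Q_0)\le\max_{\|z\|\le\rho}\sum_lq_l(z)\le2\kappa\rho^2k=\varepsilon k/32.$$

By compactness, there is a largest $t\in[0,1]$ for which

$$\min_{Q\in O(k)}\Psi(t,Q)\le(1+t)\varepsilon k/16, \tag{18}$$

and this $t$ is positive by continuity. If $t=1$, then (10) holds with $C_\eta=R$.

Suppose that $t<1$, and let $Q$ be a minimizer in (18). We will show that $\partial_t\Psi(t,Q)\le\varepsilon k/32$, which contradicts the maximality of $t$. Write $D=D_t$, $d=\|D\|$, and $\pi_l(z)=q_l(z)/(1+q_l(z))$. Since $\Psi\le\varepsilon k/8$ and $\pi_l\le\log(1+q_l)$, Lemma 3 yields

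$$\max_{\|z\|\le2}L(z)\le\varepsilon k/2,\qquad \max_{\|z\|\le\rho}\sum_l\pi_l(z)\le\rho^2\varepsilon k/2. \tag{19}$$

*4) Optimality conditions.* Let $\widetilde{\mathbb E}$ and $\widetilde{\operatorname{Var}}$ refer to the density $e^{L(z)-\Psi}$ relative to the uniform law on the ball. Primes denote derivatives in $x_l$, so

$$f_l'=\frac{2/s_l+4\alpha_l}{R},\qquad f_l''=\frac{2}{R^2s_l^2}.$$

Put $M=Q^T\big(\sum_l(\partial\Psi/\partial x_l)A_l\big)D$. For $S\in\mathcal S$, consider the curve $\lambda\mapsto Qe^{\lambda S}$, and let $h_l=\langle A_l,QSD\rangle$.

The first derivative of $\Psi$ at $\lambda=0$ is $\langle M,S\rangle$. It vanishes for all $S$, so $M$ is symmetric. The second derivative is $\mathcal H(S)-\operatorname{tr}(MS^TS)$, where

$$\mathcal H(S)=\widetilde{\operatorname{Var}}\Big(\sum_l\pi_lf_l'h_l\Big)+\widetilde{\mathbb E}\sum_l\pi_l\big[(1-\pi_l)f_l'^2+f_l''\big]h_l^2. \tag{20}$$

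The form $\mathcal H$ is positive semidefinite, and minimality gives (7).

*5) The random perturbation.* Apply Lemma 1 to

$$F_l=d^{-1}(\kappa\omega_l/k)^{1/2}\operatorname{sk}(Q^TA_lD).$$

For a unit vector $u$, the point $z_u=(Qu,Du/d)$ has norm less than 2 and satisfies $2\|F_lu\|^2\le q_l(z_u)$. Since $\min\{1,y\}\le2\log(1+y)$, (6) and (19) give

$$\operatorname{tr}\big(P_u(I-\Gamma)\big)\le2L(z_u)\le\varepsilon k.$$

Hence Lemma 2 applies, and it remains to bound $\mathbb E\,\mathcal H(S)$.

Put $v_l=\min\{\theta_l,1/(\kappa\omega_l)\}$. We have $h_l=d\,(k/(\kappa\omega_l))^{1/2}\zeta_l$ and $\|F_l\|_{\mathrm F}^2\le\kappa\omega_l\theta_l$. Lemma 1 thus gives $\mathbb Eh_l^2\le d^2kv_l$.

For fixed $z$ with $\|z\|\le\rho$, we also have $\pi_l(z)\le\min\{1,\rho^2\kappa\omega_l\theta_l\}$. Together with $\operatorname{Cov}(\zeta)\preceq I$, this gives

$$\mathbb E\Big(\sum_l\pi_lf_l'h_l\Big)^2\le d^2k\sum_l\frac{\pi_l^2f_l'^2}{\kappa\omega_l}\le\rho^2d^2k\sum_l\pi_lf_l'^2v_l.$$

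Substituting these estimates into (20), we obtain

$$\mathbb E\,\mathcal H(S)\le2\rho^2d^2k\ \widetilde{\mathbb E}\sum_l\pi_l\,(f_l'^2+f_l'')\,v_l. \tag{21}$$

*6) The time derivative.* We claim that $v_l/s_l^2\le e^6/\kappa$. If $s_l\le1/2$ or $\alpha_l\le1$, then $\omega_l\ge e^{-6}s_l^{-2}$ by (16), and the claim follows. In the remaining case, $v_l/s_l^2\le4\theta_l\le4$. Also $\alpha_l^2v_l\le\alpha_l$. Therefore

$$(f_l'^2+f_l'')v_l\le R^{-2}\big(10e^6/\kappa+32\alpha_l\big). \tag{22}$$

The chain rule gives $\partial_t\Psi(t,Q)=\langle M,N_t\rangle-\widetilde{\mathbb E}\sum_l\alpha_l\pi_l$. Combining (8), (15), (21), and (22),

$$\partial_t\Psi(t,Q)\le\widetilde{\mathbb E}\sum_l\pi_l\left[\frac{16\chi^2\rho^2}{R^2}\Big(\frac{10e^6}{\kappa}+32\alpha_l\Big)-\alpha_l\right]. \tag{23}$$

Choose $R^2=2560\,e^6\chi^2\rho^4/\kappa$. Each bracket is then at most $1/(16\rho^2)$. By (19), $\partial_t\Psi(t,Q)\le\varepsilon k/32$, which is the required contradiction. ∎

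### C. Proof of Theorem 1

We move $X$ into the class covered by Proposition 1. If $\|X\|\le1/4$, choose $Q_0\in O(k)$ with $|\langle A_l,Q_0\rangle|\le Cb_l$. The matrix $X+Q_0/2$ has singular values in $[1/4,3/4]$, and Proposition 1 applies to it.

Now suppose $\|X\|>1/4$. By the first step of the preceding proof, we may assume $k\ge2$. Condition (9) is invariant under left and right orthogonal transformations. We may thus take $X$ diagonal and nonnegative, with its largest entry last.

Let $j=\lfloor k/2\rfloor\ge k/3$. For $O\in O(j)$, put

$$W=\begin{bmatrix}0&O\\-O^T&0\end{bmatrix},$$

bordered by a zero last row and column if $k$ is odd. In the corresponding block notation, $\langle A_l,W\rangle=\langle A_l^{12},O\rangle-\langle (A_l^{21})^T,O\rangle$.

Give each of these $2m$ blocks the tolerance $5b_l$. Its variance parameter is at most $3\theta_l$, so its weight in (9) is at most $\gamma_l/25$. The sums in (9) are then bounded by $(2k^2/25)I\preceq j^2I$. Proposition 1 provides $O$ with $|\langle A_l,W\rangle|\le Cb_l$.

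Let $B=X+\eta W/2$, so that $\|B\|\le1-\eta/2$. Take a unit vector $v$ supported on the first $2j$ coordinates, and put $\delta=\|Bv\|\le1$. Since $W$ is skew-symmetric,

$$\|Xv\|^2\le v^TXv=v^TBv\le\delta.$$

Hence $\eta/2\le\delta+\sqrt\delta\le2\sqrt\delta$. If $k$ is odd, the one remaining singular value of $B$ exceeds $1/4$. All singular values of $B$ therefore lie in $[\eta^2/16,\,1-\eta^2/16]$. Applying Proposition 1 to $B$ completes the proof. ∎

### D. Tightness of the Bounds

If the $A_l$ form an orthonormal basis of $\mathbb R^{k\times k}$, then $\sigma=\sqrt k$. Parseval's identity gives $\|\mathcal A(Q)\|_\infty\ge\sigma/k$ for every $Q\in O(k)$. Thus (3) is sharp up to the constant for every such basis. The bound (12) is sharp as well, as we show in Appendix D.

*Proposition 2:* For $k\le m\le e^{k^2}$,

$$c\sqrt{\log(1+m/k^2)}\ \le\ \max_{\|A_1\|,\dots,\|A_m\|\le1}\ \min_{Q\in O(k)}\|\mathcal A(Q)\|_\infty\ \le\ C\sqrt{\log(1+m/k^2)}. \tag{24}$$

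The margin $\eta$ cannot be removed. Take $X=A_1=\operatorname{diag}(1,\dots,1,0)$ and $A_2=e_ke_k^T$, so that $\sigma=1$. The leading block of order $k-1$ of any $Q\in O(k)$ has singular values $1,\dots,1,|Q_{kk}|$. Its trace is at most $k-2+|Q_{kk}|$, and hence $\|\mathcal A(Q-X)\|_\infty\ge1/2$.

## IV. Exact Solutions

In this section, $Z$ is a $k\times k$ matrix with independent $\mathcal N(0,1/k)$ entries.

### A. Convex Sets That Contain an Orthogonal Matrix

We need to know that the tangent space at a random rotation is transversal to every set of small Gaussian width, as measured in the nuclear norm. The proof is in Appendix E.

*Lemma 4:* Let $k\ge4$, let $\mathcal G\subset\mathbb R^{k\times k}$ be compact with $0\in\mathcal G$, and let $Q$ be Haar distributed on $SO(k)$. Then

$$\mathbb E\sup_{G\in\mathcal G}\Big(\tfrac1{12}\|G\|_*-\|\operatorname{sk}(Q^TG)\|_*\Big)\le C\,\mathbb E\sup_{G\in\mathcal G}\langle Z,G\rangle. \tag{25}$$

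*Theorem 2:* There is an absolute constant $c_0>0$ with the following property. Let $\mathcal K\subset\mathbb R^{k\times k}$ be nonempty, closed, and convex, and let $\phi(Y)=\min_{Y'\in\mathcal K}\|Y-Y'\|$. If

$$\mathbb E\,\phi(4Z)\le c_0, \tag{26}$$

then $\mathcal K$ contains an orthogonal matrix.

*Proof:* Let $h(G)=\sup_{Y\in\mathcal K}\langle G,Y\rangle$. By convex duality,

$$\phi(Y)=\max_{\|G\|_*\le1}\big(\langle G,Y\rangle-h(G)\big). \tag{27}$$

The maximizers are the subgradients of $\phi$ at $Y$. If $\phi(Y)>0$, they have nuclear norm one.

Suppose first that $k\le3$ and $I\notin\mathcal K$. Then some $G$ with $\|G\|_*=1$ has $h(G)\le1$. Hence $\phi(4Z)\ge(4\langle G,Z\rangle-1)_+$, where $\langle G,Z\rangle$ has variance at least $1/9$. This violates (26) for small $c_0$. From now on, $k\ge4$.

The polar factor $O$ of $Z$ is Haar distributed on $O(k)$, and $\mathbb E[Z\mid O]=aO$ with $a=\mathbb E\|Z\|_*/k$. The averaged second and fourth moments of the singular values of $Z$ are $1$ and $2+1/k$. Hölder's inequality gives $a\ge3^{-1/2}$.

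The function $s\mapsto\mathbb E\phi(sZ)$ is even and convex. Jensen's inequality therefore gives $\mathbb E\phi(\lambda O)\le\mathbb E\phi(\lambda Z/a)\le c_0$ for $\lambda=1,2$. Under Haar measure on $SO(k)$, these expectations are at most $2c_0$.

For $\delta\ge c_0$, let $\mathcal G=\{G:\|G\|_*\le1,\ h(G)\le\delta\}$. By (26) and (27), $\mathbb E\sup_{\mathcal G}\langle Z,G\rangle\le\delta/2$. Fix $\delta$ to be a sufficiently small absolute constant. By Lemma 4 and Markov's inequality, there is $Q\in SO(k)$ such that $\phi(Q)\le8c_0$, $\phi(2Q)\le8c_0$, and

$$\|\operatorname{sk}(Q^TG)\|_*\ge1/24\quad\text{for all }G\in\mathcal G\text{ with }\|G\|_*=1. \tag{28}$$

Let $Q_1$ minimize $\phi(Q_1)+\sqrt{c_0}\,\|Q_1-Q\|$ over $O(k)$. Then $\|Q_1-Q\|\le8\sqrt{c_0}$. We show that $\phi(Q_1)=0$.

Suppose not. For $S\in\mathcal S$ with $\|S\|\le1$ and $t>0$, minimality gives $\phi(Q_1e^{tS})\ge\phi(Q_1)-t\sqrt{c_0}$. Differentiating at zero,

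$$\max_{G\in\partial\phi(Q_1)}\langle G,Q_1S\rangle\ge-\sqrt{c_0}.$$

By the minimax theorem, a single $G\in\partial\phi(Q_1)$ works for all such $S$. This means that $\|\operatorname{sk}(Q_1^TG)\|_*\le\sqrt{c_0}$. As $\|G\|_*=1$, it follows that $\|\operatorname{sk}(Q^TG)\|_*\le9\sqrt{c_0}$.

On the other hand, applying (27) at $Q_1$ and at $2Q$ gives

$$h(G)<\langle G,Q_1\rangle\le\langle G,Q\rangle+8\sqrt{c_0}\le\tfrac12\big(h(G)+8c_0\big)+8\sqrt{c_0}.$$

Thus $h(G)\le8c_0+16\sqrt{c_0}$. For small enough $c_0$, we get $G\in\mathcal G$ and $9\sqrt{c_0}<1/24$. This contradicts (28). ∎

### B. Linear Equations

*Theorem 3:* There is an absolute constant $c_1>0$ with the following property. If $A_1,\dots,A_m$ are orthonormal and $\sigma^2\le c_1k$, then for every $X$ with $\|X\|\le c_1$ there is $Q\in O(k)$ such that

$$\mathcal A(Q)=\mathcal A(X). \tag{29}$$

*Proof:* Apply Theorem 2 to $\mathcal K=\{Y:\mathcal A(Y)=\mathcal A(X)\}$. If $\Pi$ is the orthogonal projection onto the span of the $A_l$, then $\phi(4Z)\le\|X\|+4\|\Pi Z\|$. Moreover, $\Pi Z=k^{-1/2}\sum_lg_lA_l$ with independent standard Gaussian $g_l$.

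We use the inequality of Bandeira, Boedihardjo, and van Handel [17]. A centered self-adjoint Gaussian matrix $Y$ of order $n$ satisfies

$$\mathbb E\|Y\|\le2s+C(vs)^{1/2}\log^{3/4}n,\qquad s^2=\|\mathbb EY^2\|,\quad v^2=\|\operatorname{Cov}(\operatorname{vec}Y)\|.$$

The symmetric dilation of $\sum_lg_lA_l$ has $n=2k$, $s=\sigma$, and $v=\sqrt2$. Hence

$$\mathbb E\|\Pi Z\|\le2\sqrt{c_1}+Cc_1^{1/4}k^{-1/4}\log^{3/4}(2k)\le Cc_1^{1/4}.$$

So (26) holds when $c_1$ is small. ∎

The order of the condition on $\sigma^2$ is optimal. Observing one full row has $\sigma^2=k$, and no orthogonal matrix has a zero row.

Two cases illustrate the theorem. For matrix completion, $\sigma^2$ is the largest number of observed entries in a row or column. If this number is at most $c_1k$, then any partial matrix with a completion of norm at most $c_1$ has an orthogonal completion, whatever the pattern.

For the second case, let $Q_1,\dots,Q_m\in O(k)$ satisfy $\langle Q_i,Q_j\rangle=0$ for $i\ne j$. The matrices $Q_l/\sqrt k$ have $\sigma^2=m/k$. Every such family with $m\le c_1k^2$ can therefore be enlarged by another orthogonal matrix.

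## V. Implications for Low-Rank Matrix Reconstruction

We return to the rectangular model (1). Let $U_0\in\mathbb R^{n\times r}$ and $V_0\in\mathbb R^{p\times r}$ have orthonormal columns. The sign matrices with these column and row spaces are exactly the matrices $U_0QV_0^T$ with $Q\in O(r)$.

*Corollary 2:* Let $\{W_l\}$ be any orthonormal basis of $\mathbb R^{n\times p}$, and put $\beta_l=\|U_0^TW_lV_0\|_{\mathrm F}^2$. There is $Q\in O(r)$ such that

$$\langle W_l,U_0QV_0^T\rangle^2\le C\beta_l\log(e/\beta_l)/r\quad\text{for all }l, \tag{30}$$

where the right-hand side is zero if $\beta_l=0$. In particular, suppose that the rows of $U_0$ and $V_0$ have squared norms at most $\mu_0r/n$ and $\mu_0r/p$. Then for some $Q\in O(r)$,

$$\max_{i,j}\,(U_0QV_0^T)_{ij}^2\le C\mu_0^2\,\frac r{np}\log\frac{enp}{r^2}. \tag{31}$$

*Proof:* Apply (13) to $A_l=U_0^TW_lV_0$. For the standard basis, $\beta_l\le\mu_0^2r^2/(np)$ with $\mu_0\ge1$. If $\beta_l\ge r^2/(np)$, the logarithm in (30) is at most that in (31). Otherwise, use the fact that $\beta\log(e/\beta)$ increases on $[0,1]$. ∎

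When $r$ is proportional to $n$ and $p$, the joint incoherence condition of [2] thus places no restriction on the two subspaces beyond their individual incoherence. A random $Q$ gives (31) only with the factor $\log(enp)$.

The conjecture of [1] is the case in which one of the two subspaces is the whole space.

*Corollary 3:* If $r<n$, every $U_0$ with orthonormal columns has an orthogonal completion $[U_0\ U_1]$ with $\max_{i,j}|(U_1)_{ij}|\le C/\sqrt{n-r}$.

*Proof:* Apply (30), in the standard basis, to any completion $U_1$ and the identity matrix $I_{n-r}$. ∎

Suppose $r\le(1-\delta)\min(n,p)$, and assumption (44) of [1] holds for $U_0$ and $V_0$ with constant $\mu_B$. It then holds for suitable completions with constant $\max\{\mu_B,C^2/\delta\}$.

A restriction on the rank is necessary. If $U_0$ is a discrete cosine matrix bordered by $n-r$ zero rows, every $U_1$ has an entry of size at least $(n-r)^{-1/2}$. We note that the CRB concentration for which [1] wanted the completion can also be derived without it, from [2, Theorem 4.1].

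Finally, we give a lower bound on the worst-case squared error under bounded noise. It applies even to estimators that know the singular values and the right singular vectors.

*Corollary 4:* Consider (1) with any operator and with $\|\boldsymbol w\|_\infty\le\epsilon$. If $X_0\in\mathbb R^{n\times p}$ satisfies $\|X_0\|\le c\,\epsilon n/\sigma$, then

$$\inf_{\hat X}\ \sup_{Q\in O(n),\ \|\boldsymbol w\|_\infty\le\epsilon}\big\|\hat X(\mathcal A(QX_0)+\boldsymbol w)-QX_0\big\|_{\mathrm F}^2=\|X_0\|_{\mathrm F}^2. \tag{32}$$

*Proof:* The $n\times n$ matrices $A_lX_0^T$ have variance parameter at most $\sigma\|X_0\|$. By (3), some $Q$ satisfies $\|\mathcal A(QX_0)\|_\infty\le\epsilon$. Both $QX_0$ and $-QX_0$ are then consistent with $\boldsymbol y=0$, and any estimate is at distance at least $\|X_0\|_{\mathrm F}$ from one of them. The zero estimator attains this value. ∎

Below this threshold, the measurements do not reduce the worst-case error at all. The threshold has the right order for full observation of $X_0=sI_n$, where $\sigma=\sqrt n$. In that case, returning the data beats the zero estimator as soon as $s>\epsilon\sqrt n$.

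## VI. Conclusion

We showed that any family of linear measurements can be made as small as $C\sigma/k$ on an orthogonal matrix, and that the same accuracy is available around every target of norm at most $1-\eta$, with a constant depending on $\eta$. For orthonormal measurements with $\sigma^2\le c_1k$, targets of norm at most $c_1$ can be matched exactly. These results control the incoherence that can be achieved for given row and column spaces, in any operator basis.

Our constants are large and have not been optimized. We do not know how to evaluate the potential of Section III in polynomial time. It also remains open whether Theorem 3 extends to all targets of norm at most $1-\eta$, with $c_1$ in the condition on $\sigma$ depending on $\eta$.

## Appendix A
## Proof of Lemma 1

Let $\mathbf F:\mathcal S\to\mathbb R^m$ be the map $S\mapsto(\langle F_l,S\rangle)_l$. Then $\operatorname{Cov}(\zeta)=\mathbf F(I+\mathbf F^*\mathbf F)^{-1}\mathbf F^*\preceq I$. The bound on $\mathbb E\zeta_l^2$ follows from $\Gamma\preceq I$.

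For (6), let $n_1$ be the number of indices with $2\|F_lu\|^2>1$. Let $J_0$ be the part of $J$ contributed by the other indices, and write

$$I-\Gamma=\big[I-(I+J_0)^{-1}\big]+\big[(I+J_0)^{-1}-\Gamma\big].$$

The first bracket is at most $J_0$. By (4), its trace against $P_u$ is at most the sum of $2\|F_lu\|^2$ over the indices in $J_0$. The second bracket lies between $0$ and $I$ and has rank at most $n_1$, so it contributes at most $n_1$. ∎

## Appendix B
## Proof of Lemma 2

Write $M=\sum_i\mu_iu_iu_i^T$ in an orthonormal eigenbasis, and let $P_i=P_{u_i}$. Let $M_+$ and $M_-$ be the positive and negative parts of $M$. Put $\tau_i=1$ if $\mu_i>0$ and $\tau_i=\tau$ otherwise, and set $\nu=\sum_i\tau_i\ge\tau k$.

Let $T$ be the operator on $\mathcal S$ that multiplies $u_iu_j^T-u_ju_i^T$ by $\tau_i\tau_j$. Then $0\preceq T\preceq I$ and $\operatorname{tr}(TP_i)=\tau_i(\nu-\tau_i)$. Set $\Gamma'=\Gamma^{1/2}T\Gamma^{1/2}\preceq\Gamma$.

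Since $(I-\Gamma^{1/2})^2\preceq I-\Gamma$, the Hilbert–Schmidt norm of $(I-\Gamma^{1/2})P_i$ is at most $\sqrt{\varepsilon k}$. That of $P_i$ is at most $\sqrt k$. By the Cauchy–Schwarz inequality,

$$|\operatorname{tr}(\Gamma'P_i)-\operatorname{tr}(TP_i)|\le2\sqrt\varepsilon\,k=\tau^2k/2.$$

It follows that $|\operatorname{tr}(\Gamma'P_i)-\tau_i\nu|\le\tau^2k/2+1\le\tau\nu$. Thus $\operatorname{tr}(\Gamma'P_i)$ is at least $\nu/2$ when $\mu_i>0$, and at most $\nu/(2\chi)$ otherwise.

Average (7) under $\mathcal N(0,\Gamma')$. Using (4), $\Gamma'\preceq\Gamma$, and $\mathcal H\succeq0$, we obtain

$$\mathbb E_{S\sim\mathcal N(0,\Gamma)}\mathcal H(S)\ge\frac12\sum_i\mu_i\operatorname{tr}(\Gamma'P_i)\ge\frac\nu4\Big(\operatorname{tr}M_+-\frac{\operatorname{tr}M_-}{\chi}\Big).$$

Finally, $\langle M,N\rangle\le\|N\|(\operatorname{tr}M_+-\operatorname{tr}M_-/\chi)$ and $4/\nu\le16\chi/k$. ∎

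## Appendix C
## Proof of Lemma 3

Since $q_l(z)\le q_l(z+h)+q_l(z-h)$, we have $L(z)\le L(z+h)+L(z-h)$. Let $\|z\|\le2$, and let $h$ be uniform in the ball of radius $\rho-2$. Then $z+h$ stays in the ball of radius $\rho$. Symmetry, Jensen's inequality, and a comparison of volumes give

$$L(z)\le2\log\mathbb Ee^{L(z+h)}\le2\Psi+4k\log\frac\rho{\rho-2}\le2\Psi+\frac{8k}{\rho-2}.$$

The second claim follows from $\log(1+\rho^2y)\le\rho^2\log(1+y)$ for $y\ge0$. ∎

## Appendix D
## Proof of Proposition 2

The upper bound is (12). For the lower bound, let $C_1$ be a large absolute constant.

*Case $m\le C_1k^2$.* Put $s=\min\{k,\lfloor m/k\rfloor\}$. Rescaling the discrete cosine basis gives orthogonal vectors $h_1,\dots,h_s\in\mathbb R^s$ with $\|h_b\|_\infty\le1$ and $\|h_b\|^2=s/2$. With indices modulo $k$, define

$$A_{ab}=\sum_{j=1}^sh_b(j)\,e_{j+a}e_j^T,\qquad 1\le a\le k,\quad 1\le b\le s.$$

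These $ks\le m$ contractions are mutually orthogonal and span the matrices supported on the first $s$ columns. Hence $\sum_{a,b}\langle A_{ab},Q\rangle^2=s^2/2$ for every $Q\in O(k)$. Some term is at least $s/(2k)\ge\frac14\min\{1,m/k^2\}$, which proves the claim in this case.

*Case $m>C_1k^2$.* Put $\varrho=m/k^2$ and $t=\frac12\sqrt{\log\varrho}$, so that $1\le t\le k/2$. Let $Z_1,\dots,Z_m$ be independent matrices with standard Gaussian entries. Set $A_l=Z_l/(4\sqrt k)$ if $\|Z_l\|\le4\sqrt k$, and $A_l=0$ otherwise. We use the fact that an $a\times b$ standard Gaussian matrix has expected norm at most $\sqrt a+\sqrt b$.

Fix $Q\in O(k)$. Write $Z_l=gQ/\sqrt k+Z'$, where $g=\langle Z_l,Q\rangle/\sqrt k$ is standard Gaussian and independent of $Z'$. By Jensen's inequality, $\mathbb E\|Z'\|\le2\sqrt k$. The event

$$\{t\le g\le2t,\ \|Z'\|\le3\sqrt k\}$$

therefore has probability at least $p_0=\varrho^{-1/2}/8$. On this event, $\langle A_l,Q\rangle\ge t/4$. By Chernoff's inequality, at least $mp_0/2$ indices have this property, except with probability $\exp(-k^2\sqrt\varrho/64)$.

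Let $\delta^2=p_0/128$. The group $O(k)$ has a $\delta$-net in the spectral norm with at most $(3/\delta)^{k^2}=\exp(O(k^2\log\varrho))$ points. For large $C_1$, the preceding property holds at all of them with probability greater than $1/2$. With probability at least $1/2$, we also have $\|\mathcal A(Y)\|^2\le(m/k)\|Y\|_{\mathrm F}^2$ for all $Y$. Fix a realization with both properties.

For any $Q\in O(k)$, take a net point $Q'$ within distance $\delta$. Then $\|\mathcal A(Q-Q')\|^2\le m\delta^2$. Among the indices with $\langle A_l,Q'\rangle\ge t/4$, one must satisfy $\langle A_l,Q-Q'\rangle^2\le2\delta^2/p_0=1/64$. For that index, $\langle A_l,Q\rangle\ge t/8$. ∎

## Appendix E
## Proof of Lemma 4

We use three known results, in which $\|\cdot\|_{\psi_2}$ is the sub-Gaussian norm.

1) If $O$ is Haar distributed on $SO(j)$ and $f$ is $1$-Lipschitz in the Frobenius norm, then $\|f(O)-\mathbb Ef(O)\|_{\psi_2}\le C/\sqrt j$ [18, Sec. 5.2].

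2) If a centered process satisfies $\|\xi_G-\xi_{G'}\|_{\psi_2}\le\|G-G'\|_{\mathrm F}/\sqrt k$, then $\mathbb E\sup_{\mathcal G}\xi_G\le C\,\mathbb E\sup_{\mathcal G}\langle Z,G\rangle$. This is Talagrand's comparison inequality [18, Sec. 8.6].

3) The map $H\mapsto(HH^T)^{1/2}$ is $\sqrt2$-Lipschitz in the Frobenius norm [19].

Put $w=\mathbb E\sup_{\mathcal G}\langle Z,G\rangle$. Let $\Pi$ be a random orthogonal projection with $\mathbb E\Pi=\lambda I$, given by a $2$-Lipschitz function of a Haar matrix in $SO(j)$ with $j\ge k/2$. Let $H=H(G)$ be a fixed linear map with $\|H(G)\|_{\mathrm F}\le\|G\|_{\mathrm F}$. We claim that

$$\mathbb E\sup_{G\in\mathcal G}\big(\lambda\|H\|_*-\|\Pi H\|_*\big)\le Cw. \tag{33}$$

Indeed, $\|\Pi H\|_*=\|\Pi(HH^T)^{1/2}\|_*\ge\langle\Pi,(HH^T)^{1/2}\rangle$. The expression inside the supremum is therefore at most

$$\xi_G=\langle\lambda I-\Pi,(HH^T)^{1/2}\rangle.$$

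This process is centered. By 1) and 3), its increments satisfy the hypothesis of 2) up to an absolute constant. This proves (33).

Now split the coordinates into blocks of sizes $k_1=\lceil k/2\rceil$ and $k_2=\lfloor k/2\rfloor$, with coordinate projections $E_1$ and $E_2$. Let $V\in SO(k)$ and $O\in SO(k_1)$ be independent and Haar distributed. Then $Q^T=\operatorname{diag}(O,I)V^T$ is Haar distributed. Write $Y=V^TG$ in blocks.

Apply (33) with $\Pi=VE_1V^T$ and $H=GE_2$, and again with the indices exchanged. In both cases $\lambda\ge1/3$. We obtain, simultaneously for all $G\in\mathcal G$,

$$\|Y_{12}\|_*+\|Y_{21}\|_*\ge\tfrac13\big(\|GE_2\|_*+\|GE_1\|_*\big)-\Delta_1\ge\tfrac13\|G\|_*-\Delta_1,$$

where $\mathbb E\Delta_1\le Cw$.

Conditionally on $V$, apply (33) once more with

$$H=\begin{bmatrix}Y_{12}\\Y_{21}^T\end{bmatrix},\qquad \Pi=\frac12\begin{bmatrix}I&-O^T\\-O&I\end{bmatrix}.$$

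Since $k_1\ge2$, we have $\mathbb EO=0$ and $\lambda=1/2$. The off-diagonal blocks of $\operatorname{sk}(Q^TG)$ are $(OY_{12}-Y_{21}^T)/2$ and its negative transpose. Deleting the diagonal blocks does not increase the nuclear norm. Hence

$$\|\operatorname{sk}(Q^TG)\|_*\ge\|OY_{12}-Y_{21}^T\|_*\ge\|\Pi H\|_*\ge\tfrac14\big(\|Y_{12}\|_*+\|Y_{21}\|_*\big)-\Delta_2,$$

where $\mathbb E\Delta_2\le Cw$. Combining the two estimates gives (25). ∎
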